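\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\Sgn}{Sgn}
\DeclareMathOperator{\col}{col}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title{Minimum-Deadline Formation of Saturated Multi-Agent Systems Under FDI Attacks and Bounded Matched Nonlinearities}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper determines which formation deadlines a saturated leader--follower network can guarantee under false-data-injection (FDI) attacks and disturbances. Each follower has a known controllable linear part, an unknown bounded nonlinear remainder, unknown positive input gains, and an actuator that dominates the matched uncertainty. Initial errors lie in compact sets, and the graph is any leader-rooted digraph. Below a graph-independent threshold, even a centralized controller that foresees the attack fails. For followers sharing integrator chains or real cascades of any order, with initial errors in proportional boxes, every deadline above the threshold is met from the local coordination error alone, without messages. The reason is that, on a box, a linear steering law needs no more amplitude than the best nonlinear one. For any common linear part of dimension $n$, proportional actuator margins, and arbitrary compact initial sets, avoiding messages costs at most a factor $\sqrt n$ in margin. An example shows that sampled-data protocols cannot always avoid a loss. With neighbor messages, every deadline above the threshold is met in general. Formation is exact under a relay policy when all uncertainty is matched. Sufficiently small smoothing and unmatched terms leave an error proportional to their size.
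\end{abstract}

\section{Introduction}

Networked vehicles must often be in formation by a given time, although their dynamics are uncertain, their actuators are limited, and their commands may be corrupted by false-data-injection (FDI) attacks. Most followers do not observe the leader. They sense only a weighted sum of relative errors, so an attack on one agent also changes what its neighbors measure.

Integral reinforcement learning (IRL) has recently been applied to this problem. Vu and Doan obtained fixed-time formation in \cite{VD1} and predefined-time regulation of one system in \cite{VD2}; an inverse-optimal variant followed in \cite{Vu}. Their multi-agent result \cite[Thm.~3]{VD} is our starting point. It states that the errors enter a residual set by an assigned deadline. It assumes a Markov property of the coordination error, informative replay data, and confinement of the trajectories to a compact region. The shortest deadline compatible with the input limits is left open in \cite[Sec.~V]{VD}. The review \cite{Bingol} also lists deadline feasibility as an open problem. Xie and Zhou \cite{XZ} give sufficient deadlines for one saturated linear system, but do not seek the minimum.

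For one agent with full state information, minimum time is classical \cite{HL}. A matched adversary can be handled by subtracting its authority from that of the controller \cite{Hajek}, and Dinuzzo and Ferrara \cite{DF} derived worst-case time-optimal feedback for perturbed integrator chains. These laws need the error relative to the leader. Mulla and Chakraborty \cite{MC} treated min--max time tracking for second-order agents through pairwise games along a spanning tree. Time base generators \cite{Becerra,Colunga} give prescribed-time convergence of perturbed high-order agents by tracking a reference that is linear in the initial error. They reduce control effort, but we know of no matching lower bound for them. It has therefore remained unclear whether local measurements suffice to attain the centralized minimum deadline.

This paper answers that question for followers with a known controllable linear part and a bounded unknown remainder dominated by the actuator. We adopt the linear references of \cite{Becerra,Colunga} and start on the sliding surface, as in integral sliding-mode control \cite{US}. The key new fact is that the linear reference can be chosen with no loss of worst-case amplitude on a box.

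Four contributions result.
\emph{First}, for a common cascade structure and proportional initial boxes, a protocol without messages meets every deadline that a centralized controller can guarantee, on every leader-rooted digraph. It uses neither the graph nor the uncertainty bounds.
\emph{Second}, for any common linear part, proportional margins, and compact initial sets, a factor $\sqrt n$ in margin suffices without messages. Some loss is unavoidable in general for sampled-data protocols.
\emph{Third}, under matched uncertainty the residual set of \cite{VD} is replaced by exact formation. Confinement is proved rather than assumed, and no Markov or informativity condition is needed.
\emph{Fourth}, a smooth policy meets the same deadlines with an error linear in the smoothing, noise, and unmatched terms, provided these are small.
The lower bound and the design with messages adapt known tools, and are included to complete the characterization.

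\textbf{Notation:}
$\|\cdot\|$ is the maximum norm or its induced matrix norm, $\mathbb B$ is its closed unit ball, and $\|\cdot\|_1$ is the dual norm. Absolute values, signs, and inequalities of vectors are entrywise. The all-ones vector is $\mathbf 1$. The map $\Sgn$ equals $\sgn$ away from zero, and $\Sgn(0)=[-1,1]$.

\section{Preliminaries and Problem Formulation}

\subsection{Preliminaries}

There are $N$ followers. Follower $i$ senses follower $j\ne i$ with weight $a_{ij}\ge0$ and the leader with weight $b_{i0}\ge0$. Define $H\in\mathbb R^{N\times N}$ by $H_{ij}=-a_{ij}$ for $j\ne i$ and $H_{ii}=b_{i0}+\sum_{j\ne i}a_{ij}$.

\begin{assumption}[Graph connectivity]\label{as:graph}
A directed path leads from the leader to every follower.
\end{assumption}

Then $H$ is a nonsingular M-matrix, so $H^{-1}\ge0$ \cite{BP}. We use the facts $H\mathbf 1\ge0$ and $w:=H^{-1}\mathbf 1>0$.

\begin{definition}[Input constraint]
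Given a positive vector $\bar u_i$, the secure command must satisfy $u_{ci}(t)\in\mathbb U_i:=\{u\in\mathbb R^m:|u|<\bar u_i\}$ almost everywhere (a.e.).
\end{definition}

\subsection{Problem Formulation}

The leader obeys $\dot x_0=f_0(t,x_0)$ on $[0,\infty)$. As in \cite{VD}, the followers obey
\begin{equation}\label{eq:plant}
\dot x_i=f_i(t,x_i)+g_i(x_i)(u_{ci}+u_{ai})+d_i(x_i)\omega_i,
\end{equation}
with $x_i\in\mathbb R^n$ and continuous $f_0,f_i,g_i,d_i$. The disturbance $\omega_i$ is measurable and bounded. The attack $u_{ai}$ is measurable, with channelwise bound $|u_{ai}|\le\bar u_{ai}$. Neither needs to have finite energy. For continuously differentiable offsets $h_i$, the formation and coordination errors are
\[
e_i:=x_i-x_0-h_i,\qquad \chi_i:=\textstyle\sum_jH_{ij}e_j .
\]
The initial error $e_i(0)$ lies in a nonempty compact set $X_i$, and not all $X_i$ equal $\{0\}$.

\begin{assumption}[Uncertainty class]\label{as:model}
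For each $i$ there are a known controllable pair $(A_i,B_i)$ with $\operatorname{rank}B_i=m$ and a region $\Omega_i\subset\mathbb R^n$ such that, whenever $e_i\in\Omega_i$,
\[
g_i=B_iG_i,\qquad f_i-f_0-\dot h_i+d_i\omega_i=A_ie_i+B_i\Delta_i+\eta_i .
\]
Here $G_i=\diag(G_{i\ell})$, $\Delta_i$, and $\eta_i$ are unknown, may depend on time and state, and satisfy
\[
0<\underline g_{i\ell}\le G_{i\ell}\le\bar g,\qquad |\Delta_{i\ell}|\le\delta_{i\ell},\qquad \|\eta_i\|\le\bar\eta_i .
\]
The actuator margins
\begin{equation}\label{eq:margin}
\mu_{i\ell}:=\underline g_{i\ell}(\bar u_{i\ell}-\bar u_{ai,\ell})-\delta_{i\ell},\qquad \ell=1,\dots,m,
\end{equation}
are positive.
\end{assumption}

Thus, on $\Omega_i$,
\begin{equation}\label{eq:error}
\dot e_i=A_ie_i+B_i\big[G_i(u_{ci}+u_{ai})+\Delta_i\big]+\eta_i .
\end{equation}
The uncertainty is \emph{matched} if every $\bar\eta_i$ is zero. A protocol is \emph{message-free} if $u_{ci}$ depends only on the common time $t$ and the history of $\chi_i$. The objective is $e_i(t)=0$ for all $i$ and all $t\ge T_p$.

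The Markov condition \cite[Assumption~3]{VD} requires $\dot\chi_i$ to be determined by $\chi_i$ and the inputs. The next lemma is used only for comparison. It shows that this condition already forces a common linear part.

\begin{lemma}[Scope of the Markov condition]\label{lem:markov}
Let Assumption~\ref{as:graph} hold, and let the vector fields be time-invariant and locally Lipschitz. Suppose the Markov condition holds, at some time, for all $(x_0,\dots,x_N)$ in a product of open connected sets. Then, on these sets, $g_i$ and $d_i$ are constant, and $f_j(x)=Ax+f_j^0$ for $j=0,\dots,N$ with one matrix $A$.
\end{lemma}

\begin{IEEEproof}
Put $a_{i0}:=b_{i0}$. For a follower $i$, take any $j\ge0$ with $a_{ij}>0$. Adding $z/H_{ii}$ to $x_i$ and $z/a_{ij}$ to $x_j$ leaves $\chi_i$ unchanged. The coefficients of $u_{ci}$ and $\omega_i$ in $\dot\chi_i$ are $H_{ii}g_i(x_i)$ and $H_{ii}d_i(x_i)$, so both are locally constant. Likewise, $H_{ii}f_i(x_i+z/H_{ii})-a_{ij}f_j(x_j+z/a_{ij})$ is independent of small $z$. Hence $Df_i(x_i)=Df_j(x_j)$ at every pair of points of differentiability. By Rademacher's theorem, $f_i$ and $f_j$ are affine with the same linear part. Assumption~\ref{as:graph} carries this matrix from the leader to every follower.
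\end{IEEEproof}

\begin{remark}[Obtaining the linear part from replay data]
For an affine follower whose disturbance enters through the range of $g_i$, the matrix $A_i$ need not be given. Let $\Pi$ project orthogonally onto $(\operatorname{range}g_i)^\perp$. Then
\[
\Pi[x_i(t)-x_i(t-\tau)]=\Pi A\int_{t-\tau}^tx_i\,ds+\tau\Pi f_i^0 .
\]
This integral regression, of the type used in \cite{PKD}, contains neither attack nor disturbance. Any $n+1$ prerecorded windows with independent vectors $\col(\int x_i,\tau)$ determine $\Pi A$. Since $A-\Pi A$ maps into the range of $g_i$, one may take $A_i=\Pi A$ and count the difference in $\Delta_i$. Controllability is unaffected.
\end{remark}

\section{Secure Saturation-Aware Deadline Formulation}

\subsection{Minimum Deadline}

Let $K_i(t):=\exp(-A_it)B_i$. The states that $\dot z=A_iz+B_iv$ can steer to zero in time $T$ with $|v|\le\mu_i$ form the set
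\[
\mathcal Z_i(T):=\Big\{-\int_0^TK_iv\,dt:\ |v(t)|\le\mu_i\Big\}.
\]
It is a compact, convex, symmetric neighborhood of the origin \cite{HL}, with support function $S_i(p,T)=\int_0^T\mu_i^\top|K_i^\top p|\,dt$. The least $\varrho$ such that $X_i\subset\varrho\mathcal Z_i(T)$ for all $i$ is
\begin{equation}\label{eq:Gamma}
\Gamma(T):=\max_i\ \max_{x\in X_i,\ \|p\|=1}\frac{p^\top x}{S_i(p,T)} .
\end{equation}
For $p\ne0$, the function $K_i^\top p$ is analytic and not identically zero. Hence $\Gamma$ is positive, continuous, strictly decreasing, and unbounded as $T\downarrow0$. Define
\begin{equation}\label{eq:Tstar}
T^\ast:=\inf\{T>0:\Gamma(T)<1\}\in(0,\infty].
\end{equation}
Then $\Gamma(T)<1$ exactly when $T>T^\ast$, and $\Gamma(T)>1$ when $T<T^\ast$. The graph does not enter \eqref{eq:Tstar}. The following lower bound is the classical separation argument \cite{HL,Hajek} in the present setting.

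\begin{proposition}[Infeasible deadlines]\label{prop:lower}
Consider the linear network $x_0\equiv0$, $h_i=0$, $f_i=A_ix_i$, $g_i=B_i\diag(\underline g_{i\ell})$, $d_i=B_i$, $|\omega_i|\le\delta_i$. If $0<T_p\le T^\ast$, there are a follower $i$, an initial error in $X_i$, admissible perturbations supported in $[0,T_p]$, and $r_\ast\ge0$ such that $\|e_i(T_p)\|>r_\ast$ for every measurable command with values in $\mathbb U_i$. If $T_p<T^\ast$, then $r_\ast>0$.
\end{proposition}

\begin{IEEEproof}
Let $(i,x,p)$ attain \eqref{eq:Gamma} at $T_p$, and set $\psi=K_i^\top p$. Choose $e_i(0)=x$, $u_{ai,\ell}=\bar u_{ai,\ell}\sgn\psi_\ell$, and $\omega_{i\ell}=\delta_{i\ell}\sgn\psi_\ell$ on $[0,T_p]$. By \eqref{eq:margin},
\[
\psi_\ell\big[\underline g_{i\ell}(u_{ci,\ell}+u_{ai,\ell})+\omega_{i\ell}\big]\ge-\mu_{i\ell}|\psi_\ell|,
\]
with strict inequality where $\psi_\ell\ne0$. Variation of constants gives
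\[
p^\top\exp(-A_iT_p)e_i(T_p)>(\Gamma(T_p)-1)S_i(p,T_p).
\]
Let $r_\ast$ be the right-hand side divided by $\|\exp(-A_i^\top T_p)p\|_1$.
\end{IEEEproof}

\begin{remark}[Margins and matching are needed]\label{rem:needed}
In the same network, suppose $\mu_{i\ell}\le0$. The signals $u_{ai,\ell}=\bar u_{ai,\ell}$ and $\omega_{i\ell}=\delta_{i\ell}$ make the net input in channel $\ell$ positive, so $e_i$ cannot stay at zero. Next suppose $m<n$. Take $p^\top B_i=0$ with $\|p\|_1=1$, and add $\eta_i=\bar\eta_i\sgn p$ on $[T_p,T_p+1]$. Integrating $p^\top\dot e_i=p^\top A_ie_i+\bar\eta_i$ gives $\sup_{t\ge T_p}\|e_i(t)\|\ge\bar\eta_i/(2+\|A_i\|)$ for every controller.
\end{remark}

\subsection{Linear Plans of Minimum Amplitude}

In this subsection all followers share $(A,B)$, and $K(t)=\exp(-At)B$. A follower knows $\chi_i(0)$ but not $e_i(0)$. Since $\chi_i$ is a linear combination of formation errors, we look for steering inputs that are linear in the initial error.

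\begin{definition}[Linear plan]
A linear plan with load $\varrho$ is a bounded measurable $\Lambda:[0,\infty)\to\mathbb R^{m\times n}$, zero for $t\ge T_p$, such that
\begin{equation}\label{eq:plan}
\int_0^{T_p}K\Lambda\,dt=-I_n,\qquad |\Lambda(t)x|\le\varrho\mu_i\ \text{ a.e.}
\end{equation}
for every $i$ and $x\in X_i$. Its transition matrix solves $\dot\Phi=A\Phi+B\Lambda$, $\Phi(0)=I_n$.
\end{definition}

By \eqref{eq:plan}, $\Phi(t)=0$ for $t\ge T_p$ and $X_i\subset\varrho\mathcal Z_i(T_p)$. Every load is therefore at least $\Gamma(T_p)$. We show that equality is possible on boxes.

A single-input pair is a \emph{cascade of order $q$} if it has the form
\[
\dot z_k=\lambda_kz_k+z_{k+1}\ \ (k<q),\qquad \dot z_q=\lambda_qz_q+v,
\]
with real $\lambda_k$. Integrator chains are the case $\lambda_k=0$.

\begin{assumption}[Cascades and proportional boxes]\label{as:box}
The followers share a pair $(A,B)$ consisting of $m$ decoupled cascades, one per input. With $x^\ell$ denoting the state of the $\ell$th cascade,
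\[
X_i=\{x:\ |x^\ell|\le\kappa_{i\ell}R^\ell,\ \ell=1,\dots,m\}
\]
for nonzero vectors $R^\ell\ge0$ and scalars $\kappa_{i\ell}>0$.
\end{assumption}

This includes the case of one common box. The margins and nonlinearities may differ among followers. The next lemma uses standard zero counting for Chebyshev systems \cite{KS}.

\begin{lemma}[Zeros of a cascade]\label{lem:zeros}
For a cascade of order $q$ and $p\ne0$, the function $\psi_p(t):=p^\top K(t)$ has at most $q-1$ real zeros, counted with multiplicity. If it has $q-1$ distinct positive zeros, then every entry of $p$ is nonzero and has the sign of $\psi_p(0)$.
\end{lemma}

\begin{IEEEproof}
Let $\phi(t)=\exp(-A^\top t)p$ and $\phi_0:=0$. Then $\psi_p=\phi_q$ and
\begin{equation}\label{eq:adjoint}
\tfrac{d}{dt}\big[\exp(\lambda_kt)\phi_k\big]=-\exp(\lambda_kt)\phi_{k-1}.
\end{equation}
If $p_{k_0}$ is the first nonzero entry, then $\phi_{k_0}$ has no zeros. By Rolle's theorem, $\phi_k$ has at most $k-k_0$ zeros for $k\ge k_0$. This proves the first claim.

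Suppose $\phi_q$ has $q-1$ distinct positive zeros. Then $k_0=1$. Applying Rolle's theorem downward, $\phi_k$ has exactly $k-1$ zeros, and those of $\phi_{k-1}$ lie strictly between consecutive zeros of $\phi_k$. For $k\ge2$, let $t'>0$ be the first zero of $\phi_k$. Then $\phi_{k-1}$ keeps the sign of $p_{k-1}$ on $[0,t']$, and \eqref{eq:adjoint} gives $p_k=\int_0^{t'}\exp(\lambda_kt)\phi_{k-1}\,dt$. Thus all entries share one strict sign, which is that of $p_q=\psi_p(0)$.
\end{IEEEproof}

\begin{theorem}[Lossless linear plan]\label{thm:plan}
Under Assumptions~\ref{as:model} and~\ref{as:box}, for every $T_p>0$ there is a piecewise constant linear plan with load $\Gamma(T_p)$. It depends only on $(A,B)$, $T_p$, and the vectors $R^\ell$. Moreover,
\begin{equation}\label{eq:Gbox}
\Gamma(T_p)=\max_{i,\ell}\frac{\kappa_{i\ell}\gamma_\ell}{\mu_{i\ell}},\qquad
\gamma_\ell:=\max_{p\ne0}\frac{p^\top R^\ell}{\int_0^{T_p}|\psi_p|\,dt},
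\end{equation}
where $\psi_p$ refers to the $\ell$th cascade.
\end{theorem}

\begin{IEEEproof}
Consider one cascade and omit $\ell$.

\emph{Step 1: a positive inverse.}
For any grid $0=t_0<t_1<\dots<t_q=T_p$, let $\mathcal I_k=(t_{k-1},t_k)$. Let $M$ be the square matrix whose $k$th column is $(-1)^{k-1}\int_{\mathcal I_k}K\,dt$. If $p^\top M=0$, then $\psi_p$ has a zero in each of the $q$ intervals, so $p=0$ by Lemma~\ref{lem:zeros}. Hence $M$ is invertible.

Let $p^\top$ be row $k$ of $M^{-1}$. Then $\psi_p$ has zero integral, and hence a zero, in each $\mathcal I_l$ with $l\ne k$. By Lemma~\ref{lem:zeros}, these zeros are simple and there are no others. Since $(-1)^{k-1}\int_{\mathcal I_k}\psi_p\,dt=1$, the sign of $\psi_p$ on $\mathcal I_k$ is $(-1)^{k-1}$. Exactly $k-1$ sign changes precede $\mathcal I_k$, so $\psi_p(0)>0$. Lemma~\ref{lem:zeros} now gives $p>0$. Thus every entry of $M^{-1}$ is positive, whatever the grid.

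\emph{Step 2: choice of the grid.}
Let $p^\ast$ minimize the norm $p\mapsto\int_0^{T_p}|\psi_p|\,dt$ subject to $p^\top R=1$. The minimum is $1/\gamma$. Since $\psi_{p^\ast}$ has finitely many zeros, dominated convergence shows that the norm is differentiable at $p^\ast$. The multiplier rule gives
\begin{equation}\label{eq:lagrange}
\int_0^{T_p}K\sgn\psi_{p^\ast}\,dt=R/\gamma,
\end{equation}
where the multiplier is found by taking the inner product with $p^\ast$.

Choose a grid that contains all zeros of $\psi_{p^\ast}$ in $(0,T_p)$. This is possible because there are at most $q-1$ of them. Then \eqref{eq:lagrange} reads $R=\gamma M\varsigma$ with $\varsigma\in\{-1,1\}^q$. Step~1 gives $\gamma\varsigma=M^{-1}R>0$. Hence $\varsigma=\mathbf 1$, that is,
\begin{equation}\label{eq:equal}
M^{-1}R=\gamma\mathbf 1 .
\end{equation}

\emph{Step 3: the plan.}
On $\mathcal I_k$, let $\Lambda(t)$ be $(-1)^k$ times row $k$ of $M^{-1}$. Then $\int_0^{T_p}K\Lambda\,dt=-MM^{-1}=-I_q$. For $|x|\le\kappa R$, positivity and \eqref{eq:equal} give
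\[
|\Lambda(t)x|\le\kappa(M^{-1}R)_k=\kappa\gamma .
\]
The block-diagonal combination of the $m$ plans therefore has load $\max_{i,\ell}\kappa_{i\ell}\gamma_\ell/\mu_{i\ell}$. Like every load, this number is at least $\Gamma(T_p)$. The reverse inequality follows from \eqref{eq:Gamma} by taking $p$ supported on block $\ell$ and $x^\ell=\kappa_{i\ell}R^\ell$.
\end{IEEEproof}

\begin{remark}[Second-order agents]\label{rem:second}
For a double integrator with $R=\col(P,V)$, one has $K=\col(-t,1)$. Equation \eqref{eq:equal} becomes $P=\gamma(T_p^2/2-t_1^2)$ and $V=\gamma(2t_1-T_p)$, so $\gamma T_p=V+\sqrt{2V^2+4\gamma P}$. The plan is
\begin{equation}\label{eq:plan2}
\Lambda|_{\mathcal I_1}=-\frac{[\,2\ \ \ T_p+t_1\,]}{T_pt_1},\qquad
\Lambda|_{\mathcal I_2}=\frac{[\,2\ \ \ t_1\,]}{T_p(T_p-t_1)} .
\end{equation}
If all followers and axes share this box and $\underline\mu=\min_{i,\ell}\mu_{i\ell}$, then
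\begin{equation}\label{eq:T2}
T^\ast=\Big(V+\sqrt{2V^2+4\underline\mu P}\Big)\big/\underline\mu .
\end{equation}
\end{remark}

Beyond boxes, we use the Kadec--Snobar theorem \cite{KSn}: every $n$-dimensional subspace of a Banach space is the range of a linear projection of norm at most $\sqrt n$.

\begin{proposition}[General linear plan]\label{prop:sqrt}
Let Assumption~\ref{as:model} hold with a common pair $(A,B)$ and proportional margins $\mu_i=\alpha_i\mu$, $\alpha_i>0$. For arbitrary compact $X_i$, there is a linear plan with load $\sqrt n\,\Gamma(T_p)$.
\end{proposition}

\begin{IEEEproof}
Equip $Y=L_1([0,T_p];\mathbb R^m)$ with the norm $\|y\|_Y=\int\mu^\top|y|\,dt$. The map $p\mapsto K^\top p$ is injective, and $S_i(p,T_p)=\alpha_i\|K^\top p\|_Y$. Take a projection onto its range with norm at most $\sqrt n$, and write it as $y\mapsto K^\top\pi(y)$. By $L_1$--$L_\infty$ duality, $\pi(y)=-\int\Lambda^\top y\,dt$ for a bounded measurable $\Lambda$. The identity $\pi(K^\top p)=p$ gives $\int K\Lambda\,dt=-I_n$. For $x\in X_i$ and $y\in Y$,
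\begin{align*}
\Big|\int y^\top\Lambda x\,dt\Big|=|\pi(y)^\top x|
&\le\Gamma(T_p)\,S_i(\pi(y),T_p)\\
&\le\sqrt n\,\Gamma(T_p)\,\alpha_i\|y\|_Y .
\end{align*}
Duality again yields $|\Lambda x|\le\sqrt n\,\Gamma(T_p)\mu_i$ a.e.
\end{IEEEproof}

\subsection{Plan Residual and Secure Policy}

Choose $C_i$ with $C_iB_i=I_m$ such that $(I_n-B_iC_i)A_i$, restricted to $\ker C_i$, is Hurwitz. Such a matrix exists. If $m=n$, take $B_i^{-1}$. Otherwise use coordinates with $B_i=\col(0,I_m)$. The upper blocks $(A_{11},A_{12})$ of $A_i$ then form a controllable pair, and $C_i=[F\ \ I_m]$ works whenever $A_{11}-A_{12}F$ is Hurwitz. Followers with a common pair use a common $C$.

Given a residual $\sigma_i\in\mathbb R^m$, the secure policy is
\begin{equation}\label{eq:policy}
u_{ci,\ell}=-\bar u_{i\ell}\tanh\frac{\sigma_{i\ell}+\nu_{i\ell}}{\epsilon},
\end{equation}
where $\epsilon>0$ and $\nu_i$ is a measurable evaluation error with $\|\nu_i\|\le\bar\nu$. The case $\epsilon=0$ denotes the relay $u_{ci,\ell}\in-\bar u_{i\ell}\Sgn(\sigma_{i\ell})$, for which we take $\bar\nu=0$. Relay loops are read as differential inclusions. Their right-hand sides are measurable in time, upper semicontinuous in the state, locally bounded, and compact convex valued. Solutions therefore exist and continue while bounded \cite{Filippov}. All statements below hold for every solution.

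\emph{Without messages,} given a linear plan, follower $i$ uses
\begin{equation}\label{eq:residual}
\sigma_i(t)=C\big[\chi_i(t)-\Phi(t)\chi_i(0)\big].
\end{equation}

\emph{With messages,} suppose $T_p>T^\ast$ and fix $\varrho\in(\Gamma(T_p),1)$. Let $\bar X$ bound $\|x\|$ on all $X_i$. Let $\bar L$ bound the norm of the right-hand side of \eqref{eq:error} for $e_i\in\mathcal Z_i(T_p)$, $|u_{ci}|\le\bar u_i$, and $\|\eta_i\|\le1$. By continuity of the support functions, some $\tau\in(0,T_p)$ satisfies
\begin{equation}\label{eq:tau}
X_i+\bar L\tau\mathbb B\subset\varrho\mathcal Z_i(T_p-\tau)\quad\text{for all }i.
\end{equation}
The followers exchange the states of a sliding-mode estimator of the type introduced in \cite{CRM}, driven by the exact $\chi_i$:
\begin{equation}\label{eq:observer}
\dot{\hat e}_i\in-\Big(\bar L+\frac{\bar X}{\tau}\Big)\Sgn\Big(\sum_jH_{ij}\hat e_j-\chi_i\Big),\quad \hat e_i(0)=0 .
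\end{equation}
Follower $i$ applies $u_{ci}=0$ on $[0,\tau)$. It then selects a trajectory $\dot{\bar e}_i=A_i\bar e_i+B_iv_i$ with $|v_i|\le\varrho\mu_i$ that starts at $\hat e_i(\tau)$ and is zero from $T_p$ on. Its existence is shown in the proof of Theorem~\ref{thm:main}. For $t\ge\tau$, the residual is
\begin{equation}\label{eq:residual2}
\sigma_i=C_i(\hat e_i-\bar e_i).
\end{equation}

\section{Stability Analysis}

\subsection{Distributed Plan Tracking}

A direct estimate of $\dot\chi_i$ would require each follower to overpower the inputs and attacks of its neighbors. The following comparison avoids this. It is a dead-zone version of the maximum argument used for sign protocols such as \cite{CRM}.

\begin{lemma}[Network comparison]\label{lem:max}
Let Assumption~\ref{as:graph} hold, let $s:[t_0,t']\to\mathbb R^N$ be absolutely continuous, and let $\theta,\beta\ge0$. Suppose that, for a.e.\ $t$ and every $i$,
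\[
|(Hs)_i|>\theta\ \Longrightarrow\ \dot s_i\sgn(Hs)_i\le-\beta .
\]
Then $|s_i(t)|\le\theta w_i+\max\{\|s(t_0)\|-\beta(t-t_0),0\}$.
\end{lemma}

\begin{IEEEproof}
For $\theta'>\theta$, the function $y=\max_i(s_i-\theta'w_i)$ is absolutely continuous. For a.e.\ $t$, one has $\dot y=\dot s_i$ at every maximizing index $i$. Moreover, $s\le y\mathbf 1+\theta'w$, with equality in entry $i$. The off-diagonal entries of $H$ are nonpositive, so $y>0$ implies
\[
(Hs)_i\ge y(H\mathbf 1)_i+\theta'>\theta .
\]
Hence $\dot y\le-\beta$ a.e.\ on $\{y>0\}$. Since $y(t_0)\le\|s(t_0)\|$, we obtain $y(t)\le\max\{\|s(t_0)\|-\beta(t-t_0),0\}$. Let $\theta'\downarrow\theta$, and repeat the argument for $-s$.
\end{IEEEproof}

\begin{theorem}[Tracking within the actuator margin]\label{thm:track}
Let Assumptions~\ref{as:graph} and~\ref{as:model} hold, with $\mathcal Z_i(T_p)\subset\Omega_i$, and let $0<\varrho<1$. There are constants $c\ge1$ and $r_0\in(0,1]$, independent of the graph and of $\epsilon,\bar\nu,\bar\eta_i$, with the following property.

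Let $0\le t_0<T_p$, and let $\dot{\bar e}_i=A_i\bar e_i+B_iv_i$ satisfy $\bar e_i(t_0)=e_i(t_0)$, $|v_i|\le\varrho\mu_i$, and $\bar e_i(t)=0$ for $t\ge T_p$. Suppose that \eqref{eq:policy} is applied on $[t_0,t']$ with $\sigma_i=\sum_jH_{ij}C_j(e_j-\bar e_j)$, and that
\begin{equation}\label{eq:radius}
r_i:=c\big[(\epsilon+\bar\nu)w_i+\bar\eta_i\big]<r_0\quad\text{for all }i.
\end{equation}
Then, on $[t_0,t']$,
\[
\|e_i-\bar e_i\|\le r_i,\quad e_i\in\tfrac{1+\varrho}{2}\mathcal Z_i(T_p),\quad u_{ci}\in\mathbb U_i\ \text{a.e.}
\]
\end{theorem}

\begin{IEEEproof}
Put $\varrho'=(1-\varrho)/2$. Choose $r_0\in(0,1]$ and $\vartheta\ge1$ such that, for all $i$ and $\ell$,
\begin{gather}
r_0\mathbb B\subset\varrho'\mathcal Z_i(T_p),\qquad
\|C_i\|(\|A_i\|+1)r_0\le\varrho'\mu_{i\ell},\label{eq:r0}\\
\underline g_{i\ell}\bar u_{i\ell}(1-\tanh\vartheta)\le\varrho'\mu_{i\ell}.\label{eq:vartheta}
\end{gather}
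Let $z_i=e_i-\bar e_i$ and $s_i=C_iz_i$. Work on any interval $[t_0,t'']\subset[t_0,t']$ on which all $\|z_i\|\le r_0$. The state $\bar e_i(t)$ is steered to zero within time $T_p$ by an input bounded by $\varrho\mu_i$, so $\bar e_i(t)\in\varrho\mathcal Z_i(T_p)$. Thus $e_i\in(\varrho+\varrho')\mathcal Z_i(T_p)\subset\Omega_i$, and \eqref{eq:error} gives
\begin{equation}\label{eq:sdot}
\dot s_i=G_i(u_{ci}+u_{ai})+\xi_i,\quad
\xi_i:=\Delta_i-v_i+C_i(A_iz_i+\eta_i).
\end{equation}
Since $\bar\eta_i\le r_i<r_0$, \eqref{eq:r0} yields
\begin{equation}\label{eq:xi}
|\xi_{i\ell}|\le\delta_{i\ell}+(\varrho+\varrho')\mu_{i\ell}
=\delta_{i\ell}+(1-\varrho')\mu_{i\ell}.
\end{equation}

Set $\theta=\vartheta\epsilon+\bar\nu$. If $\sigma_{i\ell}>\theta$, then $u_{ci,\ell}\le-\bar u_{i\ell}\tanh\vartheta$. By \eqref{eq:margin} and \eqref{eq:vartheta},
\[
\underline g_{i\ell}(u_{ci,\ell}+u_{ai,\ell})\le-\delta_{i\ell}-(1-\varrho')\mu_{i\ell}<0 .
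\]
The same upper bound holds with $G_{i\ell}\ge\underline g_{i\ell}$ in place of $\underline g_{i\ell}$. Hence $\dot s_{i\ell}\le0$ by \eqref{eq:sdot} and \eqref{eq:xi}. Symmetrically, $\sigma_{i\ell}<-\theta$ gives $\dot s_{i\ell}\ge0$. Since $s_i(t_0)=0$, Lemma~\ref{lem:max}, applied to each channel, gives $\|s_i\|\le\theta w_i$.

The remaining component $\zeta_i=z_i-B_is_i$ lies in $\ker C_i$, starts at zero, and satisfies
\[
\dot\zeta_i=(I_n-B_iC_i)(A_i\zeta_i+A_iB_is_i+\eta_i).
\]
This is an exponentially stable linear system on $\ker C_i$ driven by $s_i$ and $\eta_i$. Therefore $\|z_i\|\le c_0(\theta w_i+\bar\eta_i)$, where $c_0\ge1$ depends only on the triples $(A_i,B_i,C_i)$. With $c=c_0\vartheta$, we get $\|z_i\|\le r_i<r_0$. By continuity, no $\|z_i\|$ can reach $r_0$, so the estimates hold on all of $[t_0,t']$.

For $\epsilon>0$, the input constraint is immediate. For the relay, $\theta=0$ and $s_i\equiv0$. Then \eqref{eq:sdot} and \eqref{eq:xi} give
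\[
|u_{ci,\ell}|\le\bar u_{ai,\ell}+|\xi_{i\ell}|/\underline g_{i\ell}
\le\bar u_{i\ell}-\varrho'\mu_{i\ell}/\underline g_{i\ell}<\bar u_{i\ell}
\]
almost everywhere.
\end{IEEEproof}

\subsection{Predefined-Time Closed-Loop Stability}

We now combine plan construction and tracking.

\begin{theorem}[Formation and the minimum deadline]\label{thm:main}
Let Assumptions~\ref{as:graph} and~\ref{as:model} hold, with $\mathcal Z_i(T_p)\subset\Omega_i$ for all $i$. Apply \eqref{eq:policy} in one of the following settings.
\begin{enumerate}
\item[(a)] Assumption~\ref{as:box} holds and $T_p>T^\ast$. Use the message-free residual \eqref{eq:residual} with the plan of Theorem~\ref{thm:plan}.
\item[(b)] The pair $(A,B)$ is common, the margin vectors are proportional, and $\sqrt n\,\Gamma(T_p)<1$. Use the message-free residual \eqref{eq:residual} with the plan of Proposition~\ref{prop:sqrt}.
\item[(c)] $T_p>T^\ast$. Use the design with messages \eqref{eq:observer}--\eqref{eq:residual2}.
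\end{enumerate}
The following hold for all $e_i(0)\in X_i$ and all admissible attacks and disturbances.

\emph{(i) Exact case:} If the uncertainty is matched and $\epsilon=\bar\nu=0$, then $e_i(t)=0$ for all $i$ and all $t\ge T_p$.

\emph{(ii) Nonzero residual case:} There are $c,r_0>0$, independent of the graph and of $\epsilon,\bar\nu,\bar\eta_i$, such that \eqref{eq:radius} implies $\|e_i(t)\|\le r_i$ for all $t\ge T_p$. In setting (c), $w_i$ is replaced by $1$.

In both cases, solutions exist for all $t\ge0$, $e_i(t)\in\mathcal Z_i(T_p)$ throughout, and $u_{ci}\in\mathbb U_i$ a.e.

Conversely, if $T_p\le T^\ast$, no controller guarantees exact formation at $T_p$ over the matched class of Assumption~\ref{as:model}. This remains true if it is centralized and knows the plant and all future perturbations. If $T_p<T^\ast$, arbitrarily small errors at $T_p$ are also unattainable. Hence the deadline condition in (a) and (c) is necessary and sufficient for exact formation.
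\end{theorem}

\begin{IEEEproof}
It suffices to prove (ii), since (i) is the case $r_i=0$.

In (a) and (b), the plan has a load $\varrho\in(0,1)$. Put $\bar e_i=\Phi e_i(0)$ and $v_i=\Lambda e_i(0)$. Although follower $i$ knows neither signal, linearity gives
\[
C[\chi_i-\Phi\chi_i(0)]=\textstyle\sum_jH_{ij}C(e_j-\bar e_j).
\]
Theorem~\ref{thm:track} applies with $t_0=0$ on every interval of existence. The errors stay bounded, so the solution is global. Since $\bar e_i=0$ for $t\ge T_p$, the claims follow.

In (c), take $c$ and $r_0$ from Theorem~\ref{thm:track}, and note that \eqref{eq:radius} gives $\bar\eta_i<1$. Consider any interval $[0,t']$ on which all $e_i\in\mathcal Z_i(T_p)$. There $\|\dot e_i\|\le\bar L$. By \eqref{eq:tau}, no error reaches the boundary of $\mathcal Z_i(T_p)$ by time $\tau$, and $e_i(\tau)\in\varrho\mathcal Z_i(T_p-\tau)$.

Apply Lemma~\ref{lem:max} to each coordinate of $\hat e_i-e_i$, with $\theta=0$ and $\beta=\bar X/\tau$. It gives $\hat e_i=e_i$ on $[\tau,t']$. Thus the trajectories $\bar e_i$ exist, and \eqref{eq:residual2} equals $C_i(e_i-\bar e_i)$. Theorem~\ref{thm:track} now applies with $t_0=\tau$ and the graph matrix $I_N$, for which $w=\mathbf 1$. It keeps $e_i$ in $\frac{1+\varrho}{2}\mathcal Z_i(T_p)$ on $[\tau,t']$. The boundary of $\mathcal Z_i(T_p)$ is therefore never reached, and the claims follow as before.

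The converse is Proposition~\ref{prop:lower}, whose linear network belongs to the matched class.
\end{IEEEproof}

\begin{remark}[Information and sampling]\label{rem:sampling}
In (a), follower $i$ needs only $(A,B)$, $T_p$, the shapes $R^\ell$, and $\bar u_i$. The same protocol thus serves all graphs and all uncertainty bounds for which $T_p$ is feasible. In (a) and (b) with $\epsilon>0$, a zero-order hold of period $T_s$ is an evaluation error $\nu_i(t)=\sigma_i(kT_s)-\sigma_i(t)$. The proof of Theorem~\ref{thm:track} uses the bound on $\nu_i$ only where \eqref{eq:sdot} and \eqref{eq:xi} bound $\dot\sigma_i$. Hence (ii) holds with $\bar\nu=O(T_s)$. Under matched uncertainty, sampled-data protocols therefore reach any positive accuracy by the same deadline.
\end{remark}

The restriction on the initial sets in (a) cannot simply be removed. Call a deterministic protocol \emph{sampled-data message-free} if, for some $T_s>0$, each input $u_{ci}$ on $[kT_s,(k+1)T_s)$ is determined by $\chi_i|_{[0,kT_s]}$. Its design may use all problem data, including the graph.

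\begin{proposition}[A deadline that needs more than $\chi_i$]\label{prop:gap}
Let $N=2$ and $b_{10}=a_{21}=1$, with all other weights zero. Let $e_i=(y_i,\dot y_i)$, $\ddot y_i=u_{ci}+u_{ai}$, and $|u_{ai}|\le3$. With $\varepsilon_0=10^{-3}$, let $\bar u_1=5+\varepsilon_0$, $\bar u_2=4+\varepsilon_0$, and
\[
X_1=\{(-\tfrac18,1),(\tfrac78,-1)\},\qquad X_2=\{(-\tfrac12,1),(\tfrac12,-1)\}.
\]
Then $T^\ast<1$, but no sampled-data message-free protocol with $u_{ci}\in\mathbb U_i$ guarantees $\|e_i(1)\|\le\varepsilon_0$ for both followers.
\end{proposition}

\begin{IEEEproof}
The margins are $\mu_1=2+\varepsilon_0$ and $\mu_2=1+\varepsilon_0$. The points of $X_1$ reach zero at time $1$ under acceleration $-2$ followed by $2$, with switches at $3/4$ and $1/4$, respectively. The points of $X_2$ do so under the constant accelerations $-1$ and $1$. Hence $\Gamma(1)<1$.

Let scenario $\mathsf A$ start from the first listed points and scenario $\mathsf B$ from the second. In both, $\chi_2(0)=(-3/8,0)$. Let the attack on follower $1$ make $\ddot y_1$ equal to $u_{c1}$ clipped to $[-\mu_1,\mu_1]$. This determines $y_1$ in both scenarios, independently of follower $2$. Put $D=\ddot y_1^{\mathsf B}-\ddot y_1^{\mathsf A}$.

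On $[0,1/4]$, set $u_{a2}^{\mathsf B}=D/2$ and $u_{a2}^{\mathsf A}=-D/2$. This is admissible because $|D|/2\le\mu_1<3$. By induction over the sampling intervals, $\chi_2$ and $u_{c2}$ agree in the two scenarios on $[0,1/4]$. Thus $\ddot y_2^{\mathsf B}-\ddot y_2^{\mathsf A}=D$ there. On $(1/4,1]$, let the attack clip $u_{c2}$ to $[-\mu_2,\mu_2]$.

Suppose the guarantee holds in both scenarios. The terminal velocities of follower $2$ give
\[
\int_0^{1/4}D\,dt\ge2-2\varepsilon_0-\tfrac32\mu_2=\tfrac12-\tfrac72\varepsilon_0 .
\]
The function $E=\ddot y_1^{\mathsf B}+\mu_1$ satisfies $E\ge D$ and $0\le E\le2\mu_1$. For a given value of $\int_0^{1/4}E\,dt$, the weighted integral below is smallest when $E=2\mu_1$ on an interval ending at $1/4$ and $E=0$ elsewhere. Hence
\begin{equation}\label{eq:gap}
\int_0^{1/4}(\tfrac14-t)E\,dt\ge\frac{(\frac12-\frac72\varepsilon_0)^2}{4\mu_1}>0.03 .
\end{equation}
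On the other hand, $\int_0^1|\frac14-t|\,dt=\frac5{16}$ and $|\ddot y_1^{\mathsf B}|\le\mu_1$. Integration by parts then gives
\begin{align*}
\int_0^{1/4}(\tfrac14-t)E\,dt
&\le\tfrac5{16}\mu_1+\int_0^1(\tfrac14-t)\ddot y_1^{\mathsf B}\,dt\\
&=\tfrac5{16}\mu_1-\tfrac58+y_1^{\mathsf B}(1)-\tfrac34\dot y_1^{\mathsf B}(1)<3\varepsilon_0 .
\end{align*}
This contradicts \eqref{eq:gap}.
\end{IEEEproof}

\subsection{Discussion}

The deadline in \cite[Thm.~3]{VD} is shared among data collection, critic learning, a moving window, and convergence. In Theorem~\ref{thm:main}(a), all of it is available for motion. The term $\bar\eta_i$ in \eqref{eq:radius} has the correct order when $m<n$, by Remark~\ref{rem:needed}. The Euclidean attack bound of \cite{VD} implies our channelwise bound. Under Assumption~\ref{as:box}, the worst attack needs only one channel by \eqref{eq:Gbox}, so $T^\ast$ is also sharp for the Euclidean bound. If $\mathcal Z_i(T_p)$ exceeds $\Omega_i$, one may design for any shorter deadline that satisfies the hypotheses.

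The two sets of hypotheses are not nested. We allow nonlinear drifts and state-dependent gains, which the Markov condition excludes in the sense of Lemma~\ref{lem:markov}. We require a controllable nominal pair, a fixed input range, positive margins, and a small unmatched term, which \cite{VD} does not list as assumptions. No critic is trained, and no optimality is claimed for the game cost of \cite{VD}. The threshold is a worst case over the uncertainty class, so a particular plant may admit a shorter deadline. We do not know whether $\sqrt n$ is the best factor in (b).

\section{Example}

\subsection{Example Setup}

We apply Theorem~\ref{thm:main} analytically to the four planar followers of \cite[Sec.~V]{VD}; no numerical simulation is involved. Each axis is a double integrator with a nonlinear drift. The data given there yield $\bar u_{i\ell}=40$, $G_{i\ell}\ge0.87$, $|u_{ai,\ell}|\le1$, and $|\omega_{i\ell}|\le0.063$. The drift on each axis is bounded by $0.295$ plus $0.3$ times the follower's speed on that axis. For all five initial scalings, the errors on each axis lie in the box $P=15$, $V=2.5$.

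Each leader axis has the form $\ddot y+2\alpha\dot y+\varpi^2y=F(t)$ with $y(0)=0$. The values of $(\alpha,\varpi^2,\sup|F|,\dot y(0))$ are $(0.08,0.035,0.48,1.2)$ and $(0.09,0.03,0.42,1.6)$. The $j$th derivative of the impulse response is bounded by $\varpi^j\exp(-\alpha t)/\sqrt{\varpi^2-\alpha^2}$. Consequently,
\[
|\dot y|\le\frac{\varpi}{\sqrt{\varpi^2-\alpha^2}}\max\Big\{|\dot y(0)|,\frac{\sup|F|}{\alpha}\Big\}<7,
\]
and $|\ddot y|\le\sup|F|+7\varpi<2$.

\subsection{Example Results}

Let $\Omega_i$ be the region where both velocity errors are at most $36$ in magnitude. On it,
\[
|\Delta_{i\ell}|\le0.3(36+7)+0.295+2+0.063<15.93=:\delta_{i\ell},
\]
and $\eta_i=0$. Thus $\mu_{i\ell}=0.87\cdot39-15.93=18$ and $\mathcal Z_i(2)\subset\Omega_i$. Formula \eqref{eq:T2} gives
\[
T^\ast=\big(2.5+\sqrt{1092.5}\big)/18<1.98\ \mathrm s .
\]
Take $T_p=2$ s, $C=[1\ \ 1]$ on each axis, and the plan \eqref{eq:plan2} with $t_1=5\sqrt2-6$. Its amplitude is $\gamma=(35+25\sqrt2)/4<17.6$. A cubic reference would need $6P/T_p^2+4V/T_p=27.5$, which exceeds this margin.

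By Theorem~\ref{thm:main}(a), the relay policy holds exact formation from $t=2$ s onward, without messages and on every leader-rooted graph. The attack may start at time zero and need not decay. In \cite{VD}, the replay-collection interval alone lasts $8$ s.

\section{Conclusion}

This paper characterized the deadlines for exact formation of saturated followers with a known controllable linear part and bounded matched uncertainty dominated by the actuators. For common cascades and proportional initial boxes, a positive-inverse property produced a linear plan of minimum amplitude. The local coordination error then sufficed to meet every centrally feasible deadline on every leader-rooted digraph. General initial sets were handled with neighbor messages or, for a common linear part and proportional margins, with a factor $\sqrt n$ in margin. The best such factor, boxes of different shapes, and switching graphs remain open.

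\end{document}
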